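# Predicting the Prices of Asynchronous Optimization Flow Control Is EXPTIME-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract—** In the flow control algorithm of Low and Lapsley the optimal rates are unique, but the optimal link prices need not be. Their convergence theorems do not say which prices are selected. We show that for the asynchronous algorithm this cannot be determined efficiently. On one fixed topology, with quadratic utilities, zero initial prices, exact arithmetic and any prescribed small stepsize, locating the limit prices to a constant accuracy is EXPTIME-complete. The constant depends on the stepsize. The time needed on $N$-bit inputs is $2^{\Theta(N)}$, unconditionally. Either of two mild forms of asynchrony suffices: two groups of links updating in turn without delay, or simultaneous updates with feedback delays of zero or one step. With synchronous updates the same accuracy is reached in polynomial time.

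**Keywords—** Optimization flow control, congestion pricing, asynchronous algorithm, equilibrium selection, lower bound

## I. Introduction

Suppose two links of equal capacity carry the same sources. Optimality constrains the sum of their prices but not how it is divided. The division matters. It decides which link is paid when prices are charged, and where the queue sits when prices are proportional to backlogs.

Low and Lapsley [1] prove that every accumulation point of their synchronous algorithm A1 and their asynchronous algorithm A2 is primal–dual optimal. They point out that this leaves the prices undetermined. One would like a stronger theorem that names the limit, perhaps as the solution of a secondary optimization problem. We show that for A2 no such description can be evaluated in subexponential time, even approximately.

### A. Summary

With quadratic utilities the prices converge (Proposition 1), and the limit of A1 can be approximated in polynomial time (Proposition 2). These two facts follow by known techniques. We prove them to make the question well posed and to isolate the effect of asynchrony.

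Our main result, Theorem 1, is that approximating the limit of A2 is EXPTIME-complete. The topology, schedule, stepsize and accuracy are all fixed, and only the capacities and source parameters vary. Theorem 2 shows that the limit can also be doubly exponentially sensitive to the initial prices, whereas the limit of A1 is a 1-Lipschitz function of them.

Section II gives the model. Sections III and IV treat the two algorithms. The proofs are in three appendices.

### B. Scope

These are worst-case results about the iteration in exact arithmetic, which is the object analyzed in [1]. The hard networks have rank-deficient routing matrices and finely tuned parameters, including narrow rate ranges. We make no claim about typical networks or about rounded or noisy updates. The optimal *rates* are always easy to find, since they solve a convex quadratic program [6].

### C. Related works

Convergence of iterates to a non-unique optimum was established through error bounds by Tseng [2] and by Luo and Tseng [3]. Proposition 1 follows their method and the descent argument of [17], [1]. Proposition 2 adapts an error estimate for gradient flows due to Nochetto, Savaré and Verdi [5].

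Predicting what an algorithm does can be harder than solving its problem. This is known for the simplex method [8], [9], and predicting the output of the Lemke–Howson algorithm is PSPACE-complete [10]. The closest result we know is that of Chatziafratis, Roughgarden and Wang [7], who prove PSPACE-hardness for online gradient descent on soft-margin support vector machines. There the dimension grows with the input and the loss changes from step to step. Here one smooth convex function is minimized, the dimension is fixed, the iterates converge, and the lower bound needs no complexity assumption. Dauber et al. [11] show that classes of regularizers fail to explain the solution chosen by stochastic gradient descent. Our obstruction is computational and applies to any form of description.

We borrow the encoding of Turing machines by piecewise affine maps from [12]–[14], and history recording and uncomputing from Bennett [16]. Šíma and Orponen [15] drive a computation by a clock inside a system with a nonconvex Lyapunov function. The new step here is Lemma 5. It shows that asynchrony lets descent on a *convex* function transmit signals exactly and in one direction, however small the stepsize.

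## II. The prediction problem

### A. Primal and dual problems

A network has a routing matrix $R\in\{0,1\}^{L\times S}$ and capacities $c$. Source $s$ uses the links $L(s)$, and link $l$ carries the sources $S(l)$. The utilities are
$$U_s(x)=a_sx-\frac{x^2}{2\alpha_s}\quad\text{on }[m_s,M_s],$$
where $\alpha_s>0$, $0\le m_s<M_s\le\alpha_sa_s$ and $Rm\le c$. Conditions C1 and C2 of [1] then hold. The primal problem is to maximize $\sum_sU_s(x_s)$ subject to $Rx\le c$.

At path price $q$, source $s$ demands $x_s(q)=[\alpha_s(a_s-q)]_{m_s}^{M_s}$, where the brackets denote clipping to the interval. The dual problem is to minimize
$$D(p)=\sum_s\max_{m_s\le x\le M_s}\big(U_s(x)-x\,(R^Tp)_s\big)+c^Tp$$
over $p\ge0$. Its gradient is $c-Rx(p)$.

### B. Schedules

As in equations (14)–(22) of [1], with only the latest data used, let
$$x_s(t)=x_s\Big(\sum_{l\in L(s)}p_l\big(t-d'_{ls}(t)\big)\Big),\qquad \lambda_l(t)=c_l-\sum_{s\in S(l)}x_s\big(t-d_{ls}(t)\big).$$
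A link that updates at time $t$ sets
$$p_l(t+1)=[p_l(t)-\gamma\lambda_l(t)]^+,\tag{1}$$
and the other links keep their prices. We consider three kinds of schedule.

- **Synchronous.** All links update at all times, and all delays are zero.
- **Staggered.** All delays are zero. Each link has a parity and updates at the times of that parity.
- **Jittered.** All links update at all times. Delays lie in $\{0,1\}$. They vanish at $t=0,1$, and for $t\ge2$ each depends only on the parity of $t$.

The first is A1. The other two are cases of A2 that satisfy condition C3 of [1].

### C. Notation and convergence

Let $K=\bar\alpha\bar L\bar S$, where $\bar\alpha=\max_s\alpha_s$, $\bar L=\max_s|L(s)|$ and $\bar S=\max_l|S(l)|$. A row-sum bound gives $\|R\,\mathrm{diag}(\alpha)R^T\|\le K$, so $\nabla D$ is $K$-Lipschitz. Norms are Euclidean unless marked. We assume $\gamma K\le1/5$ throughout.

An *instance* consists of a network, a schedule, $\gamma$ and $p(0)$, with rational data of total length $N$ bits. Put $F=D-\min_{p\ge0}D$. Let $\pi(t)=p(t+1)-p(t)$, with $\pi=0$ before the run starts, and let
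$$\Psi(t)=F(p(t))+K\|\pi(t-1)\|^2+\tfrac K2\|\pi(t-2)\|^2 .$$

**Proposition 1.** *Consider a run of (1) in which delays are at most one and do not reach back before the start, and each link updates at least once in any two consecutive steps. Then $p(t)$ converges to a dual optimum $p(\infty)$. For any times $t\ge t_1$ of the run,*
$$\|p(t)-p(\infty)\|\le\Lambda e^{-(t-t_1)/\Lambda},\qquad \Lambda=\theta\,(1+\Psi(t_1))^2.$$
*The constant $\theta$ depends only on $(R,\alpha,m,M,c,\gamma)$, and not on $a$. Its logarithm is at most polynomial in $N$, and is $O(N)$ for fixed $R$.*

**Proof.** See Appendix I. ∎

## III. The synchronous algorithm

**Proposition 2.** *Under the synchronous schedule, $p(\infty)$ is a 1-Lipschitz function of $p(0)$. Given $\varepsilon\in(0,1]$ and a bound $\rho\ge1$ on the distance from $p(0)$ to the dual optimal set, $p(\infty)$ can be computed to within $\varepsilon$ in time polynomial in $N$ and $\rho/\varepsilon$.*

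**Proof.** See Appendix II. ∎

The proof skips over long stretches of the iteration with proximal steps of geometrically growing length. The next section shows that A2 has no such shortcut.

## IV. The asynchronous algorithm

**Theorem 1.** *There are a routing matrix and a staggered schedule with the following property. For all rational $\gamma>0$ and $\kappa\in(0,1/5]$ there is $\delta>0$ such that this promise problem is EXPTIME-complete under polynomial-time many-one reductions:*

> *The input is a rational $\vartheta$ and an instance with this routing matrix, schedule and stepsize, in which $\gamma K\le\kappa$, $p(0)=0$, and all prices remain in $[0,1]$. Decide whether $p_1(\infty)+p_2(\infty)$ is at least $\vartheta+\delta$ or at most $\vartheta-\delta$.*

*The problem can be solved in time $2^{O(N)}$. For some $c_0>0$, no deterministic algorithm solves it in time $O(2^{c_0N})$.*

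*The same statements hold with "jittered" in place of "staggered".*

**Theorem 2.** *There are a routing matrix and a staggered schedule with the following property. For all $\gamma,\kappa$ as above there is $\delta>0$ such that, for every $k\ge1$, some network with this routing matrix, $O(k)$-bit data and $\gamma K\le\kappa$ has initial prices $p(0),\tilde p(0)\in[0,1]^L$ with*
$$\|p(0)-\tilde p(0)\|\le2^{-2^k},\qquad\|p(\infty)-\tilde p(\infty)\|\ge\delta .$$

**Proof.** See Appendix III for both theorems. ∎

The obstacle to computing with prices is reciprocity. A source that reads the price of a link also loads that link. This makes the Hessian of $D$ symmetric and positive semidefinite, and it makes A1 nonexpansive.

Asynchrony breaks reciprocity. Let one price drift up and another down, with their updates out of step. Their sum then alternates between two values. A source crossing both links can be responsive at one value and saturated at the other. Links that sample its rate in the responsive phase receive a signal, and the remaining links receive a constant. The drift meanwhile lowers $D$ enough to pay for the computation. When the drift ends these sources stay saturated, and the result is left stored in a direction along which $D$ is constant.

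**Remarks.**

1. Proposition 2 applies to the very networks of Theorem 1, with $\rho=\sqrt L$. Changing only the schedule thus moves the problem from P to EXPTIME-complete.
2. In the hard instances the projection in (1) never acts on the links that perform the computation. With the staggered schedule, the iteration (4) below is two-block coordinate gradient descent on a sum of Huber functions of affine forms. The proof therefore gives the same lower bound for the limit of that method from a given starting point, in fixed dimension.

## V. Conclusion

For quadratic utilities and the schedules considered here, the theorems of [1] extend to convergence of the prices. The limit of A1 can also be located efficiently. Locating the limit of A2 takes exponential time in the worst case, as running A2 does. We do not know whether a similar bound holds for logarithmic utilities or for constant delays.

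## Appendix I: Proof of Proposition 1

Let $P^*$ be the dual optimal set. We use Hoffman's bound [4]: the distance from a point to a nonempty polyhedron is at most a constant times the violation of the constraints. The constant depends only on the constraint matrix. By Cramer's rule its logarithm is at most polynomial in the matrix's bit length, and linear when the dimensions are fixed.

**Lemma 1.** *For all $p\ge0$, $\operatorname{dist}(p,P^*)\le\theta_0\big(\sqrt{F(p)}+F(p)\big)$, where $\theta_0$ has the dependence and size stated for $\theta$.*

**Proof.** Write $\zeta=(p,u,v)$, $E\zeta=-R^Tp+u-v$ and $f=(c,-m,M)$. Dualizing the rate bounds gives
$$D(p)=\min_{u,v\ge0}\mathcal Q(\zeta),\qquad \mathcal Q(\zeta)=\tfrac12\sum_s\alpha_s(E\zeta+a)_s^2+f^T\zeta .\tag{2}$$
The primal problem is feasible, so the quadratic $\mathcal Q$ is bounded below on $\zeta\ge0$ and has a minimizer $\zeta^*$ there. Put $x^*_s=\alpha_s(E\zeta^*+a)_s$, so that $\nabla\mathcal Q(\zeta^*)=E^Tx^*+f$. Optimality in $u$ and $v$ gives $m\le x^*\le M$.

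Let $\zeta$ attain the minimum in (2). Then
$$F(p)=\nabla\mathcal Q(\zeta^*)^T(\zeta-\zeta^*)+\tfrac12\sum_s\alpha_s\big(E(\zeta-\zeta^*)\big)_s^2,$$
and both terms are nonnegative. Hence
$$\|E(\zeta-\zeta^*)\|\le\sqrt{2F(p)/\min_s\alpha_s},\qquad |f^T(\zeta-\zeta^*)|\le F(p)+\|M\|\,\|E(\zeta-\zeta^*)\|.$$
The polyhedron $\{\zeta\ge0:E\zeta=E\zeta^*,\ f^T\zeta=f^T\zeta^*\}$ consists of minimizers, and its matrix does not involve $a$. Apply Hoffman's bound to it. ∎

**Proof of Proposition 1.** Every price entering $\lambda(t)$ is at most two steps old. So, componentwise,
$$|\lambda(t)-\nabla D(p(t))|\le R\,\mathrm{diag}(\alpha)R^T\big(|\pi(t-1)|+|\pi(t-2)|\big).$$
The projection gives $\lambda(t)^T\pi(t)\le-\|\pi(t)\|^2/\gamma$. Since $\nabla D$ is $K$-Lipschitz,
$$F(p(t+1))\le F(p(t))-\Big(\frac1\gamma-\frac{3K}2\Big)\|\pi(t)\|^2+\frac K2\big(\|\pi(t-1)\|^2+\|\pi(t-2)\|^2\big).$$
With $\gamma K\le1/5$ this yields $\Psi(t)-\Psi(t+1)\ge\|\pi(t)\|^2/(2\gamma)$.

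Fix $t\ge t_1$. Put $q=p(t+4)$ and $\Delta^2=\sum_{\tau=t}^{t+3}\|\pi(\tau)\|^2$. Let $\tau_l\in\{t+2,t+3\}$ be the last update of link $l$ before time $t+4$, and put $v_l=\lambda_l(\tau_l)+\pi_l(\tau_l)/\gamma$. The projection gives $v^T(q-p^*)\le0$ for all $p^*\ge0$. Also $\|v-\nabla D(q)\|\le(4K+1/\gamma)\Delta\le2\Delta/\gamma$. By convexity and Lemma 1,
$$F(q)\le\frac{2\Delta}\gamma\operatorname{dist}(q,P^*)\le\frac{2\Delta}\gamma\,\theta_0\big(1+\sqrt{\Psi(t_1)}\big)\sqrt{F(q)} .$$
Now $\Psi(t+4)\le F(q)+K\Delta^2$ and $\Delta^2\le2\gamma(\Psi(t)-\Psi(t+4))$. Therefore
$$\Psi(t+4)\le\big(1+16\theta_0^2/\gamma\big)\,(1+\Psi(t_1))\,\big(\Psi(t)-\Psi(t+4)\big).$$
So $\Psi$ decays geometrically. Summing $\|\pi(\tau)\|\le\sqrt{2\gamma\Psi(\tau)}$ over $\tau\ge t$ gives convergence and the stated bound. The limit is optimal because $F(p(t))\to0$. ∎

## Appendix II: Proof of Proposition 2

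For $\gamma K\le1$ the map $p\mapsto[p-\gamma\nabla D(p)]^+$ is nonexpansive, which gives the first claim. Convexity, smoothness and the projection inequality give, for every $q\ge0$,
$$\|p(t+1)-q\|^2\le\|p(t)-q\|^2+2\gamma\big(F(q)-F(p(t+1))\big).$$
Since $F(p(t))$ is nonincreasing, for $t<t'$ we get
$$\|p(t')-q\|^2\le\|p(t)-q\|^2+2\gamma(t'-t)\big(F(q)-F(p(t'))\big).\tag{3}$$

Let $J=\lceil18\rho^2/\varepsilon^2\rceil$, $\tau_0=J$, $\tau_{k+1}=\tau_k+\lfloor\tau_k/J\rfloor$ and $h_k=\gamma(\tau_{k+1}-\tau_k)$. Compute $q_0=p(J)$ directly, and define
$$q_{k+1}=\arg\min_{q\ge0}\Big(D(q)+\frac{\|q-q_k\|^2}{2h_k}\Big).$$
The values $F_k=F(q_k)$ are nonincreasing, and for every $p\ge0$,
$$\|q_{k+1}-p\|^2\le\|q_k-p\|^2+2h_k(F(p)-F_{k+1}).$$

Apply this inequality and (3) at the optimum nearest to $p(0)$. The result is $2\gamma\tau_0F_0\le\rho^2$ and $\sum_k2h_kF_{k+1}\le\rho^2$.

Next apply them with $p=p(\tau_{k+1})$ and $q=q_k$. The errors $e_k=\|q_k-p(\tau_k)\|$ then satisfy $e_{k+1}^2\le e_k^2+2h_k(F_k-F_{k+1})$. Summation by parts gives
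$$e_n^2\le\frac{2\gamma}J\sum_{k<n}\tau_k(F_k-F_{k+1})\le\frac1J\Big(2\gamma\tau_0F_0+\sum_k2h_kF_{k+1}\Big)\le\frac{\varepsilon^2}9 .$$

Since $\tau_{k+1}\ge(1+1/(2J))\tau_k$, Proposition 1 gives $\|p(\tau_n)-p(\infty)\|\le\varepsilon/3$ for some $n$ polynomial in $N$ and $\rho/\varepsilon$. By (2) each proximal step is a convex quadratic program, solvable in polynomial time [6]. Proximal maps are nonexpansive, so rounding each result to within $\varepsilon/(3n)$ adds at most $\varepsilon/3$ and keeps the numbers short. ∎

## Appendix III: Proofs of Theorems 1 and 2

We pass from a Turing machine to a register program, then to a leapfrog system, then to a clip system, and finally to a network. Write $\sigma_w(\xi)=[\xi]_{-w}^{w}$. We repeatedly use the identity
$$\tfrac12\big(\sigma_w(\xi+g)+\sigma_w(\xi-g)\big)=\begin{cases}\sigma_w(\xi)&\text{if }g=0,\\0&\text{if }|g|\ge|\xi|+w.\end{cases}\tag{$*$}$$

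### A. Register programs

A *program* is a finite list of instructions
$$Z_a\leftarrow Z_a+\mu\,\sigma_w(\ell(Z))$$
on real registers. Here $\mu,w>0$ are rational and $\ell$ is a rational affine form not involving $Z_a$. One run through the list is a *pass*. When the registers are bounded, an instruction with large $w$ adds any affine form in the other registers.

**Lemma 2.** *For every one-tape Turing machine there is a program that performs one machine step per pass. It has a register* out *that starts at zero, is written by one instruction and is never read. In each pass,* out *increases by one if the machine has accepted and is otherwise unchanged. All other registers are bounded independently of the input. An input of length $k$ is encoded by initial values of $O(k)$ bits.*

**Proof.** Let the symbols be $0,\dots,\Gamma-1$, with blank $0$, and let halted configurations stay fixed. Encode the state by a unit vector. Encode each half of the tape, read outward from the head as $s_1,s_2,\dots$, by $\sum_i2s_i(2\Gamma)^{-i}$. The leading symbol is $s$ exactly when the code lies in $[s/\Gamma,(2s+1)/(2\Gamma)]$, and these intervals are disjoint. Pushing or popping a given symbol is an increasing affine map.

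A machine step is thus defined on disjoint closed boxes, numbered $j=0,\dots,J-1$. On each box it acts by an increasing affine map in every coordinate. Add a history coordinate $\xi\in[0,1]$, which box $j$ sends to $(\xi+2j)/(2J)$. The resulting map $\Phi$ has disjoint image boxes. Hence both $\Phi$ and $\Phi^{-1}$ are affine on each of finitely many disjoint compact boxes.

Let $\Theta$ be any map of this kind, with affine pieces $\Theta_j$. We implement $Z'\leftarrow Z'+\Theta(Z)$ in three stages.

1. Accumulate in a scratch register the $\ell^1$ distance $d_j$ from $Z$ to box $j$. This is possible because $\max(\xi,0)=\sigma_w(\xi-w)+w$ for $\xi\le2w$.
2. For each $j$ and each coordinate, add $\frac12\big(\sigma_w(\Theta_j(Z)+Cd_j)+\sigma_w(\Theta_j(Z)-Cd_j)\big)$. Take $w$ large and then $C$ large. By $(*)$, only the box containing $Z$ contributes.
3. Clear the scratch registers by subtracting what was added to them.

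A pass starts with $Z'=0$ and executes
$$Z'\leftarrow Z'+\Phi(Z),\quad Z\leftarrow Z-\Phi^{-1}(Z'),\quad Z\leftarrow Z+Z',\quad Z'\leftarrow Z'-Z.$$
This replaces $(Z,0)$ by $(\Phi(Z),0)$. Finally, add the coordinate of the accepting state to *out*. ∎

### B. Leapfrog systems

A *leapfrog system* has variables $z_i$, each with a parity $e_i$. At times $t\equiv e_i\pmod 2$,
$$z_i(t+1)=z_i(t)+h_i\,\sigma_{w_i}\big(\ell_i(z(t))\big),$$
and at other times $z_i$ is unchanged. Here $0<h_i\le1$. The affine form $\ell_i$ involves only variables of the other parity, and has integer coefficients and a rational constant term. Each step is invertible. We start at time $2$ and define $z(1)$ by one backward step.

The next lemma provides exact timing signals from small steps.

**Lemma 3.** *Let $n\ge3$ be odd, let $Q\ge2$ be an integer, and put $\Pi=4nQ+2n$. Fix a parity $e$, a window of $n$ consecutive times of that parity repeated with period $2\Pi$, and a bound $C$. There is a periodic leapfrog system with four variables and $h_i=1/n$, together with a form $\chi=v-\tilde v+\mathrm{const}$ in variables of parity $1-e$, such that at times of parity $e$ we have $\chi=0$ in the window and $\chi\ge C$ outside it. The integer coefficients do not depend on $n$, $Q$, $C$ or the window.*

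**Proof.** Put $h=1/n$. Give $u$ parity $e$ and $v$ the other parity, and consider the rounds
$$u_{k+1}=u_k+h\sigma_1(v_k),\qquad v_{k+1}=v_k-h\sigma_1(u_{k+1}),\qquad (u_0,v_0)=(Q,0).$$
For $k\le n$ we have $v_k=-kh$ and $u_k=Q-h^2k(k-1)/2\ge1$. Since $n$ is odd, $u_n=Q-h(n-1)/2$ is a multiple of $h$. From then on $v_k\le-1$ and $u$ falls by $h$ per round, reaching zero at $k_*=nQ+(n+1)/2$. At that moment
$$v_{k_*}=-h\Big(k_*-n+\frac{n-1}2\Big)=-Q .$$

Thus $2k_*-1$ single updates lead from $(Q,0)$, with $v$ about to move, to $(0,-Q)$, with $u$ about to move. Both coordinates are monotone on the way. The substitution $(u,v)\mapsto(-v,u)$ preserves the update rules and turns the second situation into the first. So the orbit has period $4(2k_*-1)=2\Pi$ in time. Moreover, the rounds with $u_k\ge1$ form one cyclic interval, whose length $n'$ satisfies $n\le n'<\Pi$.

Put $\tau=n'-n+1$, and let a second copy $(\tilde u,\tilde v)$ lag by $\tau$ rounds. Then
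$$\chi:=v_k-\tilde v_k+h\tau=h\sum_{j=k-\tau+1}^k\big(1-\sigma_1(u_j)\big)$$
vanishes for exactly $n$ consecutive rounds per period and is positive otherwise. The choice of starting point on the orbit places the window. Scaling the variables, widths and constant term by a large integer makes the finitely many positive values at least $C$. ∎

**Lemma 4.** *For a program from Lemma 2 and every sufficiently large odd $n$, there is a leapfrog system with the following properties.*

*(a) Each register is a sum of variables, and* out *is a sum of two.*

*(b) For some integer $\Pi$, the registers at time $2+2\Pi k$ hold the result of $k$ passes.*

*(c) The parities and integer coefficients do not depend on $n$, and $\max_ih_i=O(1/n)$.*

*(d) $|\ell_i(z(t))|\le B$ for all $i$ and $t\ge1$, where $B$ does not depend on the machine's input.*

**Proof.** Declare all registers even and add one odd register, initially zero. Replace each instruction by three: add its increment to the odd register, add the odd register to the target, and subtract the increment from the odd register. Every instruction now reads only registers of parity opposite to its target. Clear denominators using $\sigma_w(\ell)=\sigma_{qw}(q\ell)/q$.

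Let $Q\ge2$ be the number of instructions. Give instruction $j$ the window formed by the times of its target's parity in $[2+2n(j-1),\,2+2nj)$. Let $\chi_j$ be the form from Lemma 3, with $C$ exceeding the bound on $|\ell|+w$ for that instruction. Give the instruction two variables of its target's parity, with forms $\ell+\chi_j$ and $\ell-\chi_j$, width $w$ and step $\mu/(2n)$. Define each register as the sum of the variables of the instructions that write to it. Place its initial value in one of them.

We argue by induction on time. By $(*)$, the two increments of an instruction cancel outside its window. Inside the window no other register moves, so $\ell$ is constant and the $n$ updates add exactly $\mu\sigma_w(\ell)$. Intermediate values of a register lie between its values before and after the instruction, so the bound on $\ell$ persists.

Every form involves only bounded registers and periodic variables. This gives (d) for $t\ge2$, and enlarging $B$ covers $t=1$. ∎

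### C. Clip systems

A *clip system* has variables $y_i$ and *terms* $j$. Term $j$ has a form $r_j^Ty-b_j$ with $r_j$ a nonzero integer vector, a slope $\eta_j>0$ and a width $w_j>0$. A variable that updates at time $t$ follows
$$\begin{aligned}\psi_j(t)&=\eta_j\,\sigma_{w_j}\Big(\sum_ir_{ji}\,y_i\big(t-d'_{ij}(t)\big)-b_j\Big),\\ y_i(t+1)&=y_i(t)-\sum_jr_{ji}\,\psi_j\big(t-d_{ij}(t)\big).\end{aligned}\tag{4}$$
A *rest point* is a vector $y$ with $\sum_jr_j\eta_j\sigma_{w_j}(r_j^Ty-b_j)=0$.

Schedules are defined as for networks. Put $t_*=2$ for a staggered schedule and $t_*=1$ for a jittered one. In both cases the evolution from time $t_*$ depends only on the state at $t_*$.

**Lemma 5.** *Let a leapfrog trajectory satisfy $|\ell_i(z(t))|\le B$ for $t\ge1$. Put $h=\max_ih_i$ and let $T\ge2$. For each of the two asynchronous kinds of schedule there is a clip system, started at time $t_*$, with the following properties.*

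*(a) Its variables include the $z_i$, and these follow the leapfrog trajectory for $2\le t\le T$.*

*(b) Its slopes are at most $h$. Its integer vectors and schedule depend only on the parities and integer coefficients of the leapfrog system.*

*(c) Its slopes and widths depend only on the leapfrog system and $B$. Its offsets depend also on $T$, and are $O(T)$.*

*(d) Its state at time $T$ is within a constant distance of a rest point. The constant depends only on the leapfrog system and $B$.*

**Proof.** Put $H=\sum_ih_iw_i$ and $G=B+3\max_iw_i+4H$. The variables are the $z_i$, a twin $z_i'$ of each, and two clock variables $A$ and $A'$.

*Gates.* A gate with form $\xi$, slope $\eta$ and width $w$ is a pair of terms with forms $\xi+g$ and $\xi-g$, each of slope $\eta/2$ and width $w$. Here $g=A-A'+\mathrm{const}$, and $\xi$ involves no clock variable. One variable with coefficient $1$ in $\xi$ is the gate's *owner*. All our gates will satisfy $|\xi|+w\le G$. By (4) and $(*)$, a gate has two modes.

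- If $g=0$, it *fires*. It contributes $-r\eta\sigma_w(\xi)$ to a variable with coefficient $r$ in $\xi$, and nothing to the clock.
- If $|g|\ge G$, it is *idle*. It contributes nothing to the variables of $\xi$. It contributes $-\eta w\operatorname{sgn}g$ to $A$ and $\eta w\operatorname{sgn}g$ to $A'$.

*Drives.* Two more terms have forms $A-b$ and $A'-b'$, slope $h$, and widths $V/h$ and $V'/h$. The numbers $V,V'\in[2H,2G]$ and an intended clock trajectory $A(t),A'(t)$ are specified below. Set
$$b'=A(T)+2G/h,\qquad b=b'+3G/h .$$
Along the intended trajectory both drives are saturated up to time $T$. They then contribute $V$ and $V'$ to each update of $A$ and $A'$.

*Staggered schedule.* Give $z_i$ parity $e_i$ and $z_i'$ parity $1-e_i$. Let $A$ be even and $A'$ odd, and take $V=V'=G-H$. A gate with firing parity $e\in\{0,1\}$ uses $g=A-A'-eG$. For each $i$ there are two gates:

| Owner | Form $\xi$ | Slope | Width | Firing parity |
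|---|---|---|---|---|
| $z_i$ | $z_i-z_i'-\ell_i(z)$ | $h_i$ | $w_i$ | $e_i$ |
| $z_i'$ | $z_i'-z_i-\ell_i(z')$ | $h_i/(1+h_i)$ | $(1+h_i)w_i$ | $1-e_i$ |

We claim that for $2\le t\le T$ the vector $z$ follows the leapfrog trajectory and
$$z'(t)=z(t-1),\qquad A(t)=G\lceil t/2\rceil,\qquad A'(t)=G\lfloor t/2\rfloor .$$
Initialize so that this holds at $t=2$, and suppose it holds at time $t<T$. Then $|z_i-z_i'|\le w_i$, so every gate has $|\xi|+w\le G$. The gates whose firing parity is that of $t$ fire, and the others are idle.

For each $i$ one gate is idle, and its slope times its width is $h_iw_i$. At even times the idle gates have $g=-G$ and add $H$ to $A$. At odd times they have $g=G$ and add $H$ to $A'$. Together with its drive, the updating clock variable advances by $G$.

In the form $\xi$ of a firing gate, the owner is the only variable that updates at time $t$. If $t\equiv e_i$, then $z_i'(t)=z_i(t)$, so $z_i$ increases by $h_i\sigma_{w_i}(\ell_i(z(t)))$, as required. If $t\not\equiv e_i$, put $\ell=\ell_i(z(t-1))$. The twin's form equals $-(\ell+h_i\sigma_{w_i}(\ell))$, and
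$$\sigma_{(1+h_i)w_i}\big(\ell+h_i\sigma_{w_i}(\ell)\big)=(1+h_i)\,\sigma_{w_i}(\ell).$$
So $z_i'$ increases by $h_i\sigma_{w_i}(\ell)$ and becomes $z_i(t)$. This proves the claim.

*Jittered schedule.* Take $g=A-A'$, $V=G+2H$ and $V'=G-2H$. For each $i$ use a gate with owner $z_i$ and form $z_i-z_i'-\ell_i(z)$, and a gate with owner $z_i'$ and form $z_i'-z_i-\ell_i(z)$. Both have slope $h_i$ and width $w_i$.

At times $t\ge2$ with $t\equiv e_i$, the terms of these two gates read $A$ with delay one. At the same times, every variable other than a gate's owner reads that gate's terms with delay one. All other delays are zero. Start at time $1$ with $z$ and $z'$ both equal to the leapfrog state at time $2$, and with $A=2G$, $A'=G$.

We claim that $A(t)=G(t+1)$, $A'(t)=Gt$ and $z'(t)=z(t)$ up to time $T$. Suppose this holds up to time $t<T$. A gate then sees $g=0$ when it reads $A$ late, and $g=G$ otherwise. It never fires at time $1$ or at two consecutive times. Hence every variable other than its owner always sees it idle with $g=G$.

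The gates therefore contribute $-2H$ to $A$ and $2H$ to $A'$, and both advance by $G$. The variables $z_i$ and $z_i'$ both receive $h_i\sigma_{w_i}(\ell_i(z(t)))$ if $t\ge2$ and $t\equiv e_i$, and nothing otherwise. This proves the claim and (a).

*Rest point.* In either case keep $z$ and $z'$ at their values at time $T$, and set $A=b-2H/h$ and $A'=b'+2H/h$. Then $A-A'\ge2G$, so all gates are idle with $g>0$. They contribute $-2H$ to $A$ and $2H$ to $A'$, which the drives cancel exactly. Each clock variable has moved by at most $5G/h$. This proves (d). Parts (b) and (c) hold by construction. ∎

### D. Networks

**Lemma 6.** *Take a clip system in which every variable occurs in some term, a stepsize $\gamma>0$, and $\beta\ge\max_j(|b_j|+w_j)$. There is a network, with a schedule of the same kind, whose prices are copies of $\beta+y_i(t)$ and $\beta-y_i(t)$ for as long as $\|y(t)\|_\infty\le\beta$. Its routing matrix depends only on the vectors $r_j$, and $\gamma\bar\alpha=\max_j\eta_j$. The numbers $\beta$ and $b_j$ affect only the parameters $a_s$. A rest point with $\|y\|_\infty\le\beta$ gives prices at which $\nabla D=0$.*

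**Proof.** Let $k=\max_{i,j}|r_{ji}|$ and $X=\max_j\eta_jw_j/\gamma$. The links are triples $(i,\omega,\nu)$ and the sources are triples $(j,\tau,\nu)$, with $\omega,\tau\in\{\pm1\}$ and $\nu\in\mathbb Z_k$. For each $i$ with $r_{ji}\ne0$, source $(j,\tau,\nu)$ uses the links
$$(i,\ \tau\operatorname{sgn}r_{ji},\ \nu+\nu'),\qquad1\le\nu'\le|r_{ji}|.$$
Its demand is
$$x(q)=X-\frac{\eta_j}\gamma\,\sigma_{w_j}\big(q-\beta\|r_j\|_1-\tau b_j\big).$$
This comes from a quadratic utility with $\alpha=\eta_j/\gamma$ and rate range $[X-\alpha w_j,X+\alpha w_j]$. The condition $M\le\alpha a$ follows from the bound on $\beta$. Link $(i,\omega,\nu)$ has capacity $X\sum_j|r_{ji}|$, so $Rm\le c$. Update times and delays are inherited from $i$ and $j$.

Suppose link $(i,\omega,\nu)$ has had price $\beta+\omega y_i$ up to time $t$. Then source $(j,\tau,\nu)$ has sent at rate $X-\tau\psi_j/\gamma$ up to time $t$. The link carries $|r_{ji}|$ sources of term $j$, all with $\tau=\omega\operatorname{sgn}r_{ji}$. Its observed excess load is therefore
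$$-\frac\omega\gamma\sum_jr_{ji}\psi_j\big(t-d_{ij}(t)\big).$$
So (1) reproduces (4) while the prices stay nonnegative. At a rest point the excess load is zero. ∎

The last lemma removes the need to choose the initial prices.

**Lemma 7.** *Suppose a staggered or jittered run started at time $t_*$ has $p_l(t_*)>\gamma(RM)_l$ for all $l$, and keeps all prices at most $P$. Let $n\ge1$ and $\alpha=1/(n\gamma)$. One can add one link and $L+1$ sources of slope $\alpha$ so that the run from $p(0)=0$ agrees with the given run on the old links for all $t\ge t_*$. The new routing matrix depends only on $R$. For fixed $R,c,n,\gamma$, the price of the new link is $O(P+1)$.*

**Proof.** Add a link $0$ of capacity $1$, which is odd in the staggered case. For each old link $l$, add a source on the path $\{0,l\}$ with demand $[W_l-\alpha(q-P)]_0^{W_l}$. New sources have no delays.

Before time $t_*$, link $0$ has price zero, so this source sends $W_l$. In that interval each link updates exactly once. Choose $W_l$ so that this update produces $p_l(t_*)$, treating the even links first in the staggered case. The hypothesis gives $0<W_l\le P/\gamma+c_l$.

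Put $P'=n(P+\max_lW_l/\alpha)$. Add a source on link $0$ alone, with demand $[1+\alpha(P'-q)]_0^{1+\alpha P'}$. Then $p_0(t_*)=P'/n+\gamma\sum_lW_l$. Whenever $p_0\ge P'/n$, the two-link sources send nothing, and $p_0$ moves toward $P'$ without passing it. So $p_0$ stays between $p_0(t_*)$ and $P'$, and the old links are not disturbed again. ∎

### E. Completion of the proofs

**Proof of Theorem 1.** For the upper bound, simulate (1) exactly. By Proposition 1, $2^{O(N)}$ steps suffice. After $t$ steps the numbers have $O(tN)$ bits.

For the lower bound, use the bounded acceptance language: the triples consisting of a machine, a word and a time in binary, such that the machine accepts the word within that time. This language is EXPTIME-complete. A fixed one-tape machine decides it in at most $2^{c_1k}$ steps on inputs of length $k\ge1$, for some integer $c_1$. Every language decidable in time $2^{2k}$ reduces to it in polynomial time with linear growth in length. By the time hierarchy theorem [18], there is $c_2>0$ such that it cannot be decided in time $O(2^{c_2k})$.

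Apply Lemmas 2 and 4–7 to this machine. The resulting routing matrix and schedule depend on neither $n$, $\gamma$, $T$ nor the input, and $\gamma K=O(1/n)$. Fix $n$ so that $\gamma K\le\kappa$. From here on, constants may depend on $n$ and $\gamma$, but not on $T$ or the input.

*The computation.* Given an input of length $k$, let $Y=Y_02^{c_1k}$, where $Y_0$ is a large integer constant. Take $T=2+4\Pi Y$, which allows $2Y$ passes. At time $T$ the register *out* is zero if the input is rejected, and at least $Y$ if it is accepted.

The steps of the clip system are bounded. So for some constant $C_1\ge1$, the number $C_1Y$ bounds its coordinates up to time $T$, those of the rest point in Lemma 5(d), and all $|b_j|+w_j$. Take $\beta=2C_1Y$ in Lemma 6. Let links 1 and 2 be copies with $\omega=+1$ of the two variables that sum to *out*. Then
$$p_1(T)+p_2(T)=2\beta+\textit{out}.$$

*After time $T$.* The vector $p(T)$ is within a constant distance of a point where $\nabla D=0$, so $F(p(T))$ is bounded by a constant. Price steps are bounded by a constant too, and hence so is $\Psi(T)$. The data $(R,\alpha,m,M,c,\gamma)$ of the network from Lemma 6 depend on neither $T$ nor the input. Proposition 1 with $t_1=T$ therefore gives a constant $\Lambda$ such that
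$$\|p(t)-p(\infty)\|\le\Lambda\qquad\text{for all }t\ge T.$$
Take $Y_0\ge8\Lambda$. All these prices then stay positive, and
$$p_1(\infty)+p_2(\infty)\ \begin{cases}\le2\beta+Y/4&\text{if the input is rejected,}\\ \ge2\beta+3Y/4&\text{if it is accepted.}\end{cases}$$

*Zero start and scaling.* For large $Y_0$ the hypothesis of Lemma 7 holds, with $P=O(Y)$. We obtain a network started from zero in which all prices stay below $C_2Y$, for a constant $C_2$. Divide $a$, $m$, $M$ and $c$ by $C_2Y$. This divides the whole price trajectory by $C_2Y$ and leaves $\gamma$ and $K$ unchanged. Set
$$\vartheta=\frac{2\beta+Y/2}{C_2Y},\qquad\delta=\frac1{4C_2}.$$

The instance has a constant number of rational parameters, each of $O(k)$ bits and computable in polynomial time. Thus $N=O(k)$, and both EXPTIME-hardness and the time lower bound follow. The argument applies to either schedule of Lemma 5. ∎

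**Proof of Theorem 2.** Use a machine with symbols $0,1,2$ that moves right over 1s, accepts on reading 2 and rejects on reading 0. Let $Y=Y_02^k$, and consider the inputs $1^{Y-1}2$ and $1^{Y-1}0$. Both computations halt within $Y$ steps, and the two tape codes differ by $4\cdot6^{-Y}$.

Repeat the construction with the staggered schedule, omit Lemma 7, and rename time $2$ as time $0$. The network depends only on $Y$ and has $O(k)$-bit data. Its initial prices are Lipschitz functions of the tape code, with a constant independent of $Y$. For large $Y_0$ the two initial vectors are therefore within $2^{-2^k}$ of each other.

One input is accepted and the other is rejected. So the two limits of $p_1+p_2$ differ by at least $2\delta$, and the limit vectors are at least $\delta$ apart. ∎

## References

[1] S. H. Low and D. E. Lapsley. Optimization flow control, I: Basic algorithm and convergence. *IEEE/ACM Trans. Networking*, 7(6):861–874, 1999.

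[2] P. Tseng. On the rate of convergence of a partially asynchronous gradient projection algorithm. *SIAM J. Optimization*, 1, 1991.

[3] Z.-Q. Luo and P. Tseng. Error bounds and convergence analysis of feasible descent methods: a general approach. *Annals of Operations Research*, 46, 1993.

[4] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Research of the National Bureau of Standards*, 49, 1952.

[5] R. H. Nochetto, G. Savaré, and C. Verdi. A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations. *Comm. Pure and Applied Mathematics*, 53, 2000.

[6] M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics*, 20, 1980.

[7] V. Chatziafratis, T. Roughgarden, and J. R. Wang. On the computational power of online gradient descent. In *Proc. COLT*, 2019. arXiv:1807.01280.

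[8] Y. Disser and M. Skutella. The simplex algorithm is NP-mighty. In *Proc. SODA*, 2015.

[9] J. Fearnley and R. Savani. The complexity of the simplex method. In *Proc. STOC*, 2015.

[10] P. W. Goldberg, C. H. Papadimitriou, and R. Savani. The complexity of the homotopy method, equilibrium selection, and Lemke–Howson solutions. In *Proc. FOCS*, 2011.

[11] A. Dauber, M. Feder, T. Koren, and R. Livni. Can implicit bias explain generalization? Stochastic convex optimization as a case study. arXiv:2003.06152, 2020.

[12] C. Moore. Unpredictability and undecidability in dynamical systems. *Physical Review Letters*, 64, 1990.

[13] P. Koiran, M. Cosnard, and M. Garzon. Computability with low-dimensional dynamical systems. *Theoretical Computer Science*, 132, 1994.

[14] H. T. Siegelmann and E. D. Sontag. On the computational power of neural nets. *J. Computer and System Sciences*, 50, 1995.

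[15] J. Šíma and P. Orponen. Continuous-time symmetric Hopfield nets are computationally universal. *Neural Computation*, 15, 2003.

[16] C. H. Bennett. Logical reversibility of computation. *IBM J. Research and Development*, 17, 1973.

[17] J. N. Tsitsiklis and D. P. Bertsekas. Distributed asynchronous optimal routing in data networks. *IEEE Trans. Automatic Control*, 31(4):325–332, 1986.

[18] J. Hartmanis and R. E. Stearns. On the computational complexity of algorithms. *Trans. American Mathematical Society*, 117, 1965.
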